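# Two Guarantees at Once: Optimal Convex Federated Learning under Personalized Local and Central Privacy with Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized private federated learning, each user asks for a local guarantee on her messages and a central guarantee on what the analyzer sees. We determine the price of giving both, for mean estimation and Lipschitz convex learning on a Euclidean ball.

Each user holds one independent record and has two arbitrary public budgets. Her local budget is pure and covers the whole training run. Her central budget is measured in Gaussian differential privacy, up to a small statistical slack. Distributions may differ between users within known pairwise bounds. One convex program gives the minimax error at success probability 0.9, up to universal constants. A multi-message shuffle protocol with honest users attains it, and a trusted curator of the locally private messages cannot improve its order.

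The protocol rests on the Clip-Gaussian Mechanism, which answers any number of adaptive queries under one pure local budget. Once the noise exceeds a threshold that does not depend on the number of rounds, its aggregates are close in total variation to those of the ordinary Gaussian mechanism.

## 1 Introduction

Federated Learning (FL) trains a model from updates computed on users' devices. Local differential privacy (LDP) protects these updates even if all other parties collude. Central privacy gives a stronger guarantee as long as an intermediary, such as a shuffler, behaves honestly. Users differ in how much of each they want.

Liu et al. (2023) posed the problem of providing personalized local privacy, strong central privacy and good utility together. Their framework APES shuffles Clip-Laplace reports and bounds the resulting central loss. That work, and the later accounting of Chen, Cao and Ge (2024), starts from the randomizers and computes a guarantee. The best accuracy compatible with the users' demands was left open.

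Optimality results cover parts of this question (cf. Table 1).

- For uniform budgets, shuffling gives nearly optimal frequency estimation under both guarantees (Feldman, McMillan and Talwar 2021). Shuffled optimization and vector means are studied by Girgis et al. (2021), Cheu et al. (2022) and Takagi and Liew (2026).
- For personalized budgets, mean estimation is well understood under one guarantee at a time (Chaudhuri and Courtade 2023; Fallah et al. 2024; Aliakbarpour et al. 2025; Dong and Ge 2026).

To our knowledge, no matching bounds were known when every user imposes both constraints at her own levels.

| Work | Personalized | Local and central together | Matching lower bound |
|---|---|---|---|
| Uniform shuffling | no | yes | for some tasks |
| Personalized mean estimation | yes | no | yes |
| APES | local budgets | yes | no |
| This work | both budgets | yes | means and convex learning |

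*Table 1: Comparison with earlier work.*

Let user $i$ have local budget $\epsilon_i$ and central budget $\mu_i$, and let $d$ be the dimension. For aggregation weights $q\ge0$, put

$$\lambda_i=\min\{\epsilon_i,\sqrt{\epsilon_i},\sqrt d\},\qquad \sigma(q)=\max\Big\{\Big(\sum_i\frac{q_i^2}{\lambda_i^2}\Big)^{1/2},\ \max_i\frac{q_i}{\mu_i}\Big\}.$$

Let $p$ be the weights of the users in the target objective. Let $W(p,q)$ be the cost of transporting $p$ to $q$ when moving weight between two users costs their dissimilarity. The answer is governed by

$$\Phi=\min\Big\{1,\ \min_{q}\big[W(p,q)+\sqrt d\,\sigma(q)\big]\Big\},\tag{1}$$

where $q$ ranges over probability vectors. In the setting of Section 2, the contributions are the following.

(i) We propose **DUET**, a framework for **DU**al-privacy **E**mulation of Gaussian **T**raining. It runs any adaptive algorithm based on Gaussian-noised weighted sums of bounded vectors, on any dataset. At noise level $O(\sigma(q))$ it meets both guarantees and changes the law of the run by at most a small constant in total variation.

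(ii) With probability 0.9, DUET has error $O(\Phi)$ for mean estimation and excess risk $O(\min\{\Phi,\Phi^2/\nu\})$ for $\nu$-strongly convex Lipschitz losses. This includes $\nu=0$ and needs no smoothness.

(iii) We prove matching lower bounds for all interactive protocols, even with a trusted curator. For identically distributed data and uniform budgets, the two guarantees cost as much as the stricter one. With personalized local budgets and a common central budget, they can cost a factor $\Theta(n^{1/3})$ more, and this is the worst case.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, $G$ for a standard normal variable and $\Gamma$ for its distribution function. The constants $c,C>0$ are universal.

### 2.1 Central and Local Differential Privacy

User $i\in[n]$ holds a record $x_i$, which may be a whole local dataset. Her private coins are independent of all other coins. Her budgets $\epsilon_i,\mu_i\in(0,\infty]$ are public.

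**Definition 1 (Local Privacy).** User $i$ has $\epsilon_i$-LDP if, for every adaptive strategy of the other parties, changing $x_i$ changes the probability of any event about her entire communication by a factor of at most $e^{\epsilon_i}$.

**Definition 2 (Central Privacy).** A mechanism $\mathcal M$ is $\mu_i$-GDP for user $i$ (Dong, Roth and Su 2022) if

$$\Pr[\mathcal M(X)\in E]\le\Gamma\big(\Gamma^{-1}(\Pr[\mathcal M(X')\in E])+\mu_i\big)$$

for all events $E$ and all datasets $X,X'$ that differ only in record $i$. A mechanism is *centrally private with slack $\delta$* if there is a mechanism that is $\mu_i$-GDP for every $i$ and is within total variation $\delta$ of it on every dataset.

### 2.2 Shuffle-based Privacy

In each round of a *shuffle protocol*, the analyzer broadcasts a query, each user sends several messages, and the shuffler delivers their multiset. The protocol is *private* if every user has $\epsilon_i$-LDP and the analyzer's whole view is centrally private. The central guarantee assumes that the users and the shuffler follow the protocol and do not collude with the analyzer.

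Our lower bound covers the larger class of *curator protocols*. Here a curator exchanges identified messages with the users for any finite number of rounds. Every user must have $\epsilon_i$-LDP, but only the final output must be centrally private.

### 2.3 Learning Problem

The records $x_i\sim P_i$ are independent. We are given a probability vector $p$ and a pseudometric $D$ on $[n]$ with values in $[0,2]$.

- **Convex learning.** Each loss $f(\cdot,x)$ is 1-Lipschitz and $\nu$-strongly convex on $\mathbb B$, where $\nu\in[0,1/2]$. Put $F_i=\mathbb E_{P_i}f(\cdot,x)$ and $F_q=\sum_iq_iF_i$. Each $F_i-F_j$ is $D_{ij}$-Lipschitz. The error of $\hat w\in\mathbb B$ is $F_p(\hat w)-\min_{\mathbb B}F_p$.
- **Mean estimation.** Records lie in $\mathbb B$ and $|\mathbb Ex_i-\mathbb Ex_j|\le D_{ij}$. The error is the distance to $\sum_ip_i\mathbb Ex_i$.

The choice $D=0$ covers IID data, and $D_{ij}=2$ for $i\ne j$ imposes no similarity. Concentrating $p$ on one user asks for a personal model. In (1), $W(p,q)$ is the minimum of $\sum_{ij}\pi_{ij}D_{ij}$ over couplings $\pi$ of $p$ and $q$. Without privacy, collaboration under pairwise dissimilarities was studied by Even, Massoulié and Scaman (2022).

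### 2.4 Privacy Tools

**Lemma 1 (Split and Mix; Ishai et al. 2006; Balle et al. 2020a).** Let each user split an element of $\mathbb Z_Q$ into $\lceil C\log(nQ/\delta)\rceil$ uniformly random additive shares. For any two input vectors with the same sum, the shuffled shares are within total variation $\delta$.

**Lemma 2 (Standard Inequalities).**

(a) Neighboring outputs of an $\epsilon$-DP mechanism have KL divergence at most $\min\{\epsilon,\epsilon^2/2\}$ (Bun and Steinke 2016).

(b) $\mu$-GDP implies KL divergence at most $\mu^2/2$. It also implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-DP (Dong, Roth and Su 2022; Bun and Steinke 2016).

(c) If $P$ has density $L$ with respect to $N(0,I)$, then $\mathrm{KL}(P\|N(a,I))\le\frac12\mathbb E_P|\nabla\ln L-a|^2$ (Gross 1975).

**Lemma 3 (Monotone Tilt).** Let $\chi$ be nondecreasing and $L$-Lipschitz, and let $S$ have density proportional to $e^{\chi}$ with respect to $N(0,1)$. Then $S$ and $G$ can be coupled so that $G\le S\le G+L$.

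*Proof.* Both $e^{\chi(z)}$ and $e^{Lz-\chi(z)}$ are nondecreasing. So the law of $S$ lies stochastically between $N(0,1)$ and $N(L,1)$. Use the quantile coupling. ∎

## 3 Proposed Methods

### 3.1 Clip-Gaussian Mechanism

Clip-Laplace restricts the range of each report. Our mechanism clips the log-likelihood ratio of the whole stream of reports. For a finite budget $\epsilon$, put

$$\tau=\max\{1,\sqrt\epsilon\},\qquad \ell=\tfrac14\min\{\epsilon,\sqrt\epsilon\},$$

$$\psi(z)=\ell\cdot\mathrm{clip}(z,[-2\tau,2\tau]),\qquad R(z)=\frac{e^{\psi(z)}}{\mathbb Ee^{\psi(G)}}.$$

The function $\psi$ is nondecreasing and $\ell$-Lipschitz, with values in $[-\epsilon/2,\epsilon/2]$.

**Definition 3 (Clip-Gaussian Mechanism).** Before a run of $T$ rounds, the user draws a secret $\xi\in\mathbb R^T$ with density $R(S)$ with respect to $N(0,I_T)$, where $S=T^{-1/2}\sum_t\xi_t$. In round $t$, the query and her record determine a unit vector $\varphi_t$. She draws a fresh $N_t\sim N(0,I)$ and outputs

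$$V_t=N_t+\big(\xi_t-\langle N_t,\varphi_t\rangle\big)\varphi_t .$$

**Theorem 1 (Local Bound).** For every $T$ and every adaptive choice of queries, the stream $(V_1,\dots,V_T)$ is $\epsilon$-LDP.

*Proof.* Fix the coins of the other parties, so that $\varphi_t$ is a function of the record and $V_{<t}$. If $\xi$ were standard Gaussian, each $V_t$ would be standard Gaussian given the past, whatever the record.

Since $\xi_t=\langle V_t,\varphi_t\rangle$, the actual stream has density $R\big(T^{-1/2}\sum_t\langle V_t,\varphi_t\rangle\big)$ with respect to independent standard Gaussians. Any two values of $R$ have ratio at most $e^\epsilon$. ∎

*Discussion.* For $T=1$ this is a variant of PrivUnit (Bhowmick et al. 2018) and its Gaussian version (Asi, Feldman and Talwar 2022). Square-root composition of randomized response under pure LDP is due to Bun, Nelson and Stemmer (2018). Ohrimenko, Wirth and Wu (2022) made it online by drawing the noise in advance, an idea we reuse.

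Training adds a difficulty. The gradients depend on earlier aggregates, and hence on the secret, so the reports are not conditionally unbiased. The next lemma controls this feedback. Its proof is in Appendix A.

**Lemma 4 (Rare Clipping).** Let $m=\mathbb E\psi'(S)$. Then $3\ell/4\le m\le\ell$. If $G$ is independent of $S$ and $\kappa\ge0$, then

$$\mathrm{Var}\big(\mathbb E[\psi'(S)\mid\kappa S+G]\big)\le\kappa^2/6 .$$

### 3.2 DUET Framework

**Architecture.** The parties are the users, a shuffler and an analyzer. The analyzer wants to run an algorithm that adaptively requests vectors $g_{i,t}=g_{i,t}(x_i)\in\mathbb B$ and receives

$$\sum_iq_ig_{i,t}+N(0,s^2T\,I_d),\qquad t=1,\dots,T.\tag{2}$$

We call (2) the *Gaussian mechanism with weights $q$ and noise level $s$*.

User $i$ runs Clip-Gaussian in $\mathbb R^{d+1}$ with budget $\min\{\epsilon_i,d\}$, so $\ell_i=\lambda_i/4$. Define

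$$v=\sum_i\frac{q_i^2}{\lambda_i^2s^2},\qquad u_i=\frac{q_i}{s\,m_i},\qquad u_0^2=1-\sum_{i=1}^nu_i^2 .$$

We require $v\le1/60$. Lemma 4 then gives $\sum_{i=1}^nu_i^2\le29v\le1/2$.

**Basic Framework.** Each round has three procedures.

- *Local Updating.* User $i$ forms the unit vector $\varphi_{i,t}=(g_{i,t},\sqrt{1-|g_{i,t}|^2})$ and obtains $V_{i,t}$. She sets $M_{i,t}=u_iV_{i,t}+u_0Z_{i,t}/\sqrt n$, where $Z_{i,t}$ is a fresh standard Gaussian vector.
- *Shuffling Process.* She rounds each coordinate of $M_{i,t}$ and sends it as additive shares tagged with the coordinate index. The shuffler permutes all shares.
- *Analyzing Process.* The analyzer adds the shares to approximate $Y_t=\sum_iM_{i,t}$. It answers the algorithm with the first $d$ coordinates of $s\sqrt T\,Y_t$.

In *exact* DUET, the analyzer receives precisely

$$Y_t=\sum_{i=1}^nu_iV_{i,t}+u_0Z_t,\qquad Z_t=n^{-1/2}\sum_iZ_{i,t}.$$

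By the next lemma, proved in Appendix A, it suffices to analyze this version.

**Lemma 5 (Shuffle Implementation).** For $\delta\in(0,1/2)$, DUET can be implemented with $O(d\log(ndT/\delta))$ messages of $O(\log(ndT/\delta))$ bits per user and round. Each user has $\epsilon_i$-LDP. On every dataset, the analyzer's view and decoded sums are jointly within total variation $\delta$ of $(\mathrm{Sim}(Y),Y)$. Here $Y$ is the transcript of exact DUET and $\mathrm{Sim}$ is a fixed randomized map.

**Convergence Analysis.** We take $q$ optimal in (1), set $s=20\sigma(q)$, and run projected subgradient descent.

**Theorem 2 (Convergence Upper Bound).** For all parameters of Section 2 and every slack $\delta>0$, there is a private shuffle protocol with at most $\lceil\Phi^{-4}\rceil$ rounds such that, with probability at least 0.9,

$$F_p(\hat w)-\min_{\mathbb B}F_p\le C\min\{\Phi,\Phi^2/\nu\}.$$

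For mean estimation, one round gives error at most $C\Phi$ with the same probability.

The proof is in Appendix B.

*Discussion.* The slack affects only the communication. The bound has no logarithmic factor, although every user may report in every round under a pure local budget.

## 4 Privacy Analysis

### 4.1 Baseline Results

Three standard designs are natural here.

- Dividing a pure budget $\epsilon\le1$ among $T$ rounds gives reports with noise of order $T/\epsilon$ per coordinate. Clip-Gaussian needs $\sqrt T/\epsilon$.
- Plain Gaussian noise has the square-root scaling, but satisfies no finite pure budget.
- Reporting in one secret round preserves the local budget. Its central analysis by random check-ins (Balle et al. 2020b) treats a common budget and equal weights.

### 4.2 Main Results

**Theorem 3 (Central Bound and Gaussian Emulation).** Let $q\ge0$ and $s>0$ satisfy $v\le1/60$. For every $T$ and every adaptive algorithm with requests in $\mathbb B$, exact DUET has two properties.

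(a) The transcript $Y=(Y_1,\dots,Y_T)$ is $(4q_i/s)$-GDP for each user $i$.

(b) On every dataset, the sequence of answers is within total variation $9v$ of that of the Gaussian mechanism (2).

*Discussion.* The Gaussian mechanism itself is $(2q_i/s)$-GDP. Thus pure local privacy can be added to it as soon as $s$ is a sufficiently large constant multiple of $(\sum_iq_i^2/\lambda_i^2)^{1/2}$. The theorem assumes neither convexity nor a data distribution.

**Theorem 4 (Joint Lower Bound).** Consider any curator protocol in which each user has $\epsilon_i$-LDP and the output is centrally private with slack $\delta\le\min_i\mu_i^2/(32d)$. There is an instance of Section 2.3 on which, with probability greater than 0.1, its error exceeds

- $c\min\{\Phi,\Phi^2/\nu\}$ for convex learning;
- $\Phi/180$ for mean estimation.

*Discussion.* Theorems 2 and 4 match for every profile of budgets. The proof, in Appendix C, assigns each user an influence on the output. Central privacy confines the vector of influences to a box, and local privacy confines the same vector to an ellipsoid. Their intersection is the unit ball of $\sigma$.

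**Proposition 1 (Approximate Central Privacy).** Suppose the central requirement is instead $(\epsilon_i^c,\delta)$-DP for user $i$, with $\epsilon_i^c\le1$ and $0<\delta\le\min_i(\epsilon_i^c)^2/(32d)$. Compute $\Phi$ with $\mu_i=\epsilon_i^c$. Then the bounds of Theorem 4 hold unchanged. The error bounds of Theorem 2 hold with $\Phi\sqrt{\log(1/\delta)}$ in place of $\Phi$.

### 4.3 Echo Analysis: Proof of Theorem 3

There are three steps. (i) The aggregates carry information about a user's variable $S_i$ only through one scalar, her echo. (ii) The echo is faint, which gives central privacy. (iii) It barely reveals whether her likelihood was clipped, which gives the emulation. Throughout, we fix the algorithm's own coins.

**Step (i).** Fix user $i$. Condition on $\omega$, the collection of the other users' variables $\xi_j$ and $N_{j,t}$. Their reports $V_{j,t}$ are then functions of $Y_{<t}$. Put $r=u_i/\sqrt{u_i^2+u_0^2}$ and

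$$\tilde Y_t=\frac{Y_t-\sum_{j\ne i}u_jV_{j,t}}{\sqrt{u_i^2+u_0^2}}=rV_{i,t}+\sqrt{1-r^2}\,Z_t .$$

The map $Y\mapsto\tilde Y$ is a bijection that does not involve $x_i$. Define the echo

$$B=T^{-1/2}\sum_t\langle\tilde Y_t,\varphi_{i,t}\rangle .$$

**Lemma 6 (Echo).** Given $\omega$, the density of $\tilde Y$ with respect to independent standard Gaussians is

$$\tilde R(B),\qquad\text{where }\tilde R(b)=\mathbb E R_i\big(rb+\sqrt{1-r^2}\,G\big).$$

Under that Gaussian law, $B$ is standard normal. Under the actual law, $B\mid S_i\sim N(rS_i,1-r^2)$, and the conditional law of $S_i$ given $\tilde Y$ depends only on $B$.

*Proof.* First let $\xi_i$ be standard Gaussian. As in Theorem 1, all $V_{i,t}$ and $Z_t$ are then independent standard Gaussians. Hence

$$V_{i,t}=r\tilde Y_t+\sqrt{1-r^2}\,Y^\perp_t,$$

where $\tilde Y$ and $Y^\perp$ are independent standard Gaussian sequences.

The unit vector $\varphi_{i,t}$ is a function of $\tilde Y_{<t}$. So $B\sim N(0,1)$, and given $\tilde Y$ we have $S_i\sim N(rB,1-r^2)$.

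The actual law is obtained by weighting with $R_i(S_i)$. Taking its conditional expectation given $\tilde Y$ yields the stated density. The weighting leaves the law of $B$ given $S_i$ unchanged, and multiplies the conditional density of $S_i$ given $\tilde Y$ by $R_i(S_i)/\tilde R(B)$. ∎

**Step (ii).** For $h\ge0$ we have $1\le R_i(z+h)/R_i(z)\le e^{\ell_ih}$. Averaging shows that $\ln\tilde R$ is nondecreasing and $r\ell_i$-Lipschitz.

Let an event $E$ have probability $\Gamma(z)$ under the Gaussian law. By the Neyman–Pearson lemma and Lemma 3, its actual probability is at most

$$\mathbb E\big[\tilde R(G)\mathbf 1\{G\ge-z\}\big]\le\Gamma(z+r\ell_i).$$

Applying this to the complement shows that the probability is at least $\Gamma(z-r\ell_i)$. The number $z$ does not depend on $x_i$. So, given $\omega$, the transcript is $2r\ell_i$-GDP for user $i$.

The right side of Definition 2 is concave in the probability, so we may average over $\omega$. Finally, $r\le\sqrt2u_i$ and $u_i\ell_i\le4q_i/(3s)$ give $2r\ell_i\le4q_i/s$. This proves (a).

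**Step (iii).** Define

$$e_{i,t}=\mathbb E[\psi_i'(S_i)\mid Y_{\le t}]-m_i .$$

Conditioning on $(Y,\omega)$ instead can only increase its second moment, and $S_i$ is independent of $\omega$. Lemmas 6 and 4, with $\kappa=r/\sqrt{1-r^2}=u_i/u_0$, give

$$\mathbb Ee_{i,t}^2\le\frac{u_i^2}{6u_0^2}\le\frac{u_i^2}{3}.\tag{3}$$

Now let $\mathbb P_0$ be the law under which every $\xi_j$ is standard Gaussian. The actual law has density $\prod_jR_j(S_j)$ with respect to $\mathbb P_0$. Put

$$S_{j,t}=T^{-1/2}\sum_{k\le t}\xi_{j,k},\qquad R_{j,t}(z)=\mathbb ER_j\big(z+\sqrt{1-t/T}\,G\big).$$

Under $\mathbb P_0$, the future coordinates of the secrets are independent of each other and of the first $t$ rounds. So the density of those rounds is $\prod_jR_{j,t}(S_{j,t})$.

Also under $\mathbb P_0$, the sequence $Y$ is standard Gaussian, and $V_{j,k}=u_jY_k+U_{j,k}$ with the array $U$ independent of $Y$. Hence the actual density of $Y_{\le t}$ with respect to standard Gaussians is

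$$L_t(y)=\mathbb E_U\prod_jR_{j,t}\Big(T^{-1/2}\sum_{k\le t}\big\langle u_jy_k+U_{j,k},\,\varphi_{j,k}(y_{<k})\big\rangle\Big).$$

None of these directions depends on $y_t$. The factors are bounded and Lipschitz, so we may differentiate under the expectation. Using $R_j'=\psi_j'R_j$ and Bayes' rule,

$$\nabla_{y_t}\ln L_t=T^{-1/2}\sum_ju_j\varphi_{j,t}\,\mathbb E[\psi_j'(S_j)\mid Y_{\le t}]=a_t+T^{-1/2}\sum_ju_j\varphi_{j,t}\,e_{j,t},$$

where $a_t=(s\sqrt T)^{-1}\sum_jq_j\varphi_{j,t}$.

Let $\mathbb Q$ be the law under which $Y_t\sim N(a_t,I)$ given the past. Under $\mathbb Q$, the answers are exactly those of (2). The actual conditional density of $Y_t$ is $L_t/L_{t-1}$. The chain rule, Lemma 2(c), Minkowski's inequality and (3) give

$$\mathrm{KL}(\mathrm{law}(Y)\|\mathbb Q)\le\sum_{t=1}^T\frac1{2T}\Big(\sum_{j=1}^nu_j\sqrt{\mathbb Ee_{j,t}^2}\Big)^2\le\frac16\Big(\sum_{j=1}^nu_j^2\Big)^2 .$$

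By Pinsker's inequality, the total variation is at most $29v/\sqrt{12}\le9v$. This proves (b). ∎

## 5 Consequences

For $D=0$, formula (1) becomes

$$\Phi=\min\{1,\sqrt d/K\},\qquad K=\max\Big\{\sum_ia_i:\ a\ge0,\ \sigma(a)\le1\Big\}.$$

By the Karush–Kuhn–Tucker conditions, the maximizer is $a_i=\min\{\mu_i,t\lambda_i^2\}$, where $t\in(0,\infty]$ is the largest value with $\sum_ia_i^2/\lambda_i^2\le1$. So a user's weight grows with her local budget until her central budget caps it.

Let $\Phi_{\rm loc},K_{\rm loc}$ be the values without the central constraints. Let $\Phi_{\rm cen},K_{\rm cen}$ be the values without the local ones.

**Corollary 1 (Price of Two Guarantees).** Let $D=0$.

(i) If all users have the same two budgets, then $\Phi=\max\{\Phi_{\rm loc},\Phi_{\rm cen}\}$.

(ii) Put $\rho=K_{\rm loc}^{-2}\sum_i\min\{\lambda_i^2,\mu_iK_{\rm loc}\}$. Then $\rho\le K/K_{\rm loc}\le2\sqrt\rho$. In particular, central budgets $\mu_i\ge\lambda_i^2/(\sum_j\lambda_j^2)^{1/2}$ leave the local rate unchanged.

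(iii) If all $\mu_i$ equal $\mu$, then $\Phi\le2n^{1/3}\max\{\Phi_{\rm loc},\Phi_{\rm cen}\}$. The order $n^{1/3}$ is attained.

*Proof.* We have $K_{\rm loc}^2=\sum_i\lambda_i^2$. For a common $\mu$, we have $K_{\rm cen}=\min\{n\mu,\sqrt{nd}\}$.

(i) Here $K=\min\{n\mu,\lambda\sqrt n\}$ and $\lambda\le\sqrt d$.

(ii) The vector $a_i=\min\{\mu_i,\lambda_i^2/K_{\rm loc}\}$ is feasible and has sum $\rho K_{\rm loc}$. Conversely, take any feasible vector. The users with $\mu_iK_{\rm loc}<\lambda_i^2$ contribute at most $\rho K_{\rm loc}$. By Cauchy–Schwarz, the others contribute at most $\sqrt\rho K_{\rm loc}$. Since $\rho\le1$, the claim follows.

(iii) If $t=\infty$, then $K=n\mu\ge K_{\rm cen}$ and we are done. Otherwise $1=\sum_ia_i^2/\lambda_i^2\le tK$. At most $K/\mu$ users are capped, and the rest satisfy $\sum\lambda_i^2\le K/t\le K^2$. With $K'=\max\{K,\sqrt d\}$, this gives

$$K_{\rm loc}^2\le K'^3/\mu+K'^2 .$$

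If $\mu\ge K'$, then $K_{\rm loc}\le\sqrt2K'$. If not, then $K_{\rm loc}^2K_{\rm cen}\le2nK'^3$. In both cases $\min\{K_{\rm loc},K_{\rm cen}\}\le2n^{1/3}K'$, and $\Phi=\sqrt d/K'$.

For tightness, take $n=k^3$, $d=k^4$ and $\mu=1$. Give $k^2$ users the local budget $d$ and the others the budget 1. Then $K\le k^2+k^{3/2}$, so $\Phi\ge1/2$. But $K_{\rm loc}$ and $K_{\rm cen}$ are at least $k^3$, so each separate rate is at most $1/k$. ∎

## 6 Conclusion

For Euclidean mean estimation and Lipschitz convex learning, formula (1) gives the joint price of personalized pure local privacy, personalized Gaussian central privacy and data heterogeneity, at success probability 0.9. A multi-message shuffler matches a trusted curator up to constants.

Three questions remain open. Under $(\epsilon^c,\delta)$ central privacy, our bounds differ by a factor $\sqrt{\log(1/\delta)}$ in $\Phi$. The number of rounds has not been optimized. Finally, our budgets are public, whereas APES unlinks them from the reports.

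## Appendix

Section A proves the remaining privacy lemmas, Section B the convergence bound, and Section C the lower bound.

### A Privacy Analysis

**Proof of Lemma 4.** By Lemma 3, we can couple $S$ and $G$ so that $|S|\le|G|+\tau/4$. Let $A=\{|S|\ge2\tau\}$ and $\pi=\Pr[A]$. Then

$$\pi\le\Pr[|G|\ge7\tau/4]\le e^{-3\tau^2/2}<\tfrac14,\qquad(\mathbb ES^4)^{1/2}\le(3^{1/4}+\tau/4)^2\le\tfrac52\tau^2 .$$

Almost surely $\psi'(S)=\ell\,\mathbf 1_{A^c}$. So $m=\ell(1-\pi)$, which proves the first claim.

For the second, let $O=\kappa S+G$ with $G$ independent of $S$. Let $P_A$ and $P_{A^c}$ be the laws of $O$ given $A$ and given $A^c$. Mutual information is at most the average divergence from any fixed law, and we choose $P_{A^c}$. By convexity of KL divergence,

$$I(\mathbf 1_A;O)\le\pi\,\mathrm{KL}(P_A\|P_{A^c})\le\pi\kappa^2\big(\mathbb E[S^2\mid A]+\mathbb E[S^2\mid A^c]\big).$$

By Cauchy–Schwarz, the right side is at most

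$$\kappa^2\big(\sqrt\pi+\tfrac43\pi\big)(\mathbb ES^4)^{1/2}\le\tfrac{25}{6}\kappa^2\tau^2e^{-3\tau^2/4}.$$

Pinsker's inequality gives $\mathrm{Var}(\Pr[A\mid O])\le I(\mathbf 1_A;O)/2$. Since $\ell\le\tau/4$ and $\tau^4e^{-3\tau^2/4}\le1$,

$$\mathrm{Var}\big(\mathbb E[\psi'(S)\mid O]\big)\le\tfrac{25}{192}\kappa^2\le\kappa^2/6.\qquad∎$$

**Proof of Lemma 5.** Let $\lfloor\cdot\rfloor_h$ round each coordinate down to $h\mathbb Z$. User $i$ shares each coordinate of $\lfloor M_{i,t}\rfloor_h/h$ modulo $Q$, as in Lemma 1. The analyzer adds the shares, takes representatives in $[-Q/2,Q/2)$ and multiplies by $h$. It then adds a uniform vector from $[0,h)^{d+1}$.

The messages are post-processings of the $V_{i,t}$, so Theorem 1 gives local privacy.

We couple the implementation with exact DUET round by round. Fix the past, the secrets, all $V_{i,t}$, and the $Z_{i,t}$ with $i<n$. The exact sum $Y_t$ is then Gaussian with covariance $(u_0^2/n)I$, where $u_0^2\ge1/2$. The sum of the rounded vectors is $\lfloor Y_t-e\rfloor_h$, for a fixed vector $e$ with $\|e\|_\infty\le nh$. There are four sources of error.

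1. Shifting by $e$ costs $O(hn^{3/2}\sqrt d)$ in total variation.
2. Rounding and adding the uniform vector replaces the density by its averages over grid cells. This costs at most $h$ times the sum of the $L^1$ norms of its partial derivatives, which is $O(hd\sqrt n)$.
3. Once these two couplings succeed, reduction modulo $Q$ matters only if $\|Y_t\|_\infty\ge h(Q/2-1)$. Unconditionally $\mathbb E|Y_t|=O(n\sqrt d)$, so Markov's inequality bounds this probability.
4. By Lemma 1, the shuffled shares are close to those generated by giving the whole sum to one user and zero to the others. That sum is a function of $Y_t$, and so is the analyzer's uniform vector $Y_t-\lfloor Y_t\rfloor_h$. This defines $\mathrm{Sim}$.

Choose $1/h$, $Q$ and the inverse error in Lemma 1 to be sufficiently large polynomials in $n,d,T,1/\delta$. The errors over all rounds and coordinates then sum to at most $\delta$. ∎

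### B Convergence Analysis

**Proof of Theorem 2.** If $\Phi=1$, output 0. Otherwise let $q$ attain the inner minimum in (1), and put $s=20\sigma(q)$. Since $\lambda_i^2\le d$,

$$W(p,q)\le\Phi,\qquad|q|^2\le d\sigma(q)^2\le\Phi^2,\qquad ds^2\le400\Phi^2 .\tag{4}$$

**Step (i): Reduction.** We have $v\le1/400$ and $4q_i/s\le\mu_i$. Apply Lemma 5 with slack $\min\{\delta,0.02\}$. By Theorem 3, the protocol is private, and its answers are within total variation 0.05 of (2).

By Markov's inequality, it suffices to prove the error bounds in expectation under (2).

For mean estimation, take $T=1$ and $g_{i,1}=x_i$. The expected error is at most $W(p,q)+|q|+s\sqrt d=O(\Phi)$.

For convex learning, put $\bar\nu=\max\{\nu,\Phi\}$. If $\nu<\Phi$, add $\Phi|w|^2/2$ to the loss. This changes excess risks by at most $\Phi/2$ and leaves each $F_i-F_j$ unchanged. The loss is now 2-Lipschitz and $\bar\nu$-strongly convex, and we must prove an expected excess risk of $O(\Phi^2/\bar\nu)$.

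**Step (ii): Optimization.** Let $\hat F=\sum_iq_if(\cdot,x_i)$. We request half of each user's subgradient and double the answer. The result is an unbiased subgradient of $\hat F$ with second moment at most $H=4+4ds^2T$.

Run projected descent from $w_1=0$ with steps $\eta_t=2/(\bar\nu(t+1))$. Following Lacoste-Julien, Schmidt and Bach (2012), output

$$\hat w=\sum_{t=1}^T\frac{2t}{T(T+1)}w_t .$$

Let $w_q$ minimize $F_q$, and put $r_t=\mathbb E|w_t-w_q|^2$. Expanding one step gives

$$\mathbb E[\hat F(w_t)-\hat F(w_q)]\le\frac{H}{\bar\nu(t+1)}+\frac{\bar\nu}{4}\big((t-1)r_t-(t+1)r_{t+1}\big).$$

Multiply by $t$ and sum. The last terms telescope, and convexity gives

$$\mathbb E\hat F(\hat w)-F_q(w_q)\le\frac{2H}{\bar\nu(T+1)}\le\frac8{\bar\nu}\Big(\frac1T+ds^2\Big).\tag{5}$$

**Step (iii): Generalization.** We use a weighted form of the stability argument of Bassily et al. (2020). Replace $x_i$ by an independent copy and run (2) with the same noise. Let $\Delta_t$ be the distance between the two iterates.

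The two subgradients differ by a vector of norm at most 4. Its inner product with the difference of the iterates is at least

$$\bar\nu\Delta_t^2-4q_i\Delta_t\ge\bar\nu\Delta_t^2/2-8q_i^2/\bar\nu .$$

Projection is nonexpansive, so

$$\Delta_{t+1}^2\le(1-\eta_t\bar\nu)\Delta_t^2+16\eta_tq_i^2/\bar\nu+16\eta_t^2 .$$

Multiplying by $t(t+1)$ and summing gives $\Delta_t^2\le(16q_i^2+64/t)/\bar\nu^2$. By Jensen's inequality, the two outputs $\hat w$ and $\hat w^{(i)}$ differ by at most $(4q_i+12/\sqrt T)/\bar\nu$.

The record $x_i$ is independent of $\hat w^{(i)}$, which has the same law as $\hat w$. Hence

$$\mathbb E[F_q(\hat w)-\hat F(\hat w)]=\sum_iq_i\,\mathbb E\big[f(\hat w^{(i)},x_i)-f(\hat w,x_i)\big]\le\frac{8|q|^2+24/\sqrt T}{\bar\nu}.\tag{6}$$

Take $T=\lceil\Phi^{-4}\rceil$. By (4)–(6), the quantity $\mathcal E=F_q(\hat w)-F_q(w_q)$ has expectation $O(\Phi^2/\bar\nu)$.

**Step (iv): Change of Weights.** For an optimal coupling $\pi$, we have $F_p-F_q=\sum_{ij}\pi_{ij}(F_i-F_j)$. So this function is $W$-Lipschitz, where $W=W(p,q)$. Let $w_p$ minimize $F_p$. Strong convexity of $F_q$ gives

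$$F_p(\hat w)-F_p(w_p)\le\mathcal E-\frac{\bar\nu}2|w_p-w_q|^2+W|w_p-w_q|+W|\hat w-w_q|.$$

Apply $Wz\le\bar\nu z^2/2+W^2/(2\bar\nu)$ to both terms containing $W$, and use $\bar\nu|\hat w-w_q|^2/2\le\mathcal E$. The right side is then at most $2\mathcal E+W^2/\bar\nu$, whose expectation is $O(\Phi^2/\bar\nu)$. ∎

### C Lower Bound

The proof combines the fingerprinting identity of Dwork et al. (2015) with information bounds for interactive LDP in the style of Duchi and Rogers (2019) and Barnes, Chen and Özgür (2020). Ullah et al. (2024) bound the influences of private and public samples separately. Here both bounds apply to every user, and duality selects the hard instance.

**Lemma 7 (Dual Certificate).** There is $y\in[0,3]^n$ such that

$$|y_i-y_j|\le D_{ij},\qquad\langle p,y\rangle=\Phi,\qquad\langle a,y\rangle\le\sqrt d\,\sigma(a)\ \text{ for all }a\ge0 .$$

*Proof.* Let $\Phi'\ge\Phi>0$ be the inner minimum in (1). By Kantorovich–Rubinstein duality, $W(p,q)$ is the maximum of $\langle p-q,h\rangle$ over vectors with $|h_i-h_j|\le D_{ij}$. By the minimax theorem, one such $h$ satisfies

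$$\Phi'=\langle p,h\rangle+\min_q\big[\sqrt d\,\sigma(q)-\langle q,h\rangle\big].$$

Add a constant to $h$ so that the minimum is zero. Then $\langle p,h\rangle=\Phi'$. By homogeneity, $\langle a,h\rangle\le\sqrt d\,\sigma(a)$ for all $a\ge0$.

Since $\sigma$ is monotone, the positive part $h_+$ satisfies the same inequality. It also keeps the Lipschitz bounds, and $\langle p,h_+\rangle\ge\Phi'$. Scale it down to a vector $y$ with $\langle p,y\rangle=\Phi$. Then $\min_iy_i\le1$, and $D_{ij}\le2$ gives $\max_iy_i\le3$. ∎

**Proof of Theorem 4.** Draw $\theta$ uniformly from $[-\frac16,\frac16]^d$. Given $\theta$, let the $x_i\in\{\pm1\}^d$ be independent, with independent coordinates and means $y_i\theta$. Let $\hat u\in\mathbb B$ be any function of the protocol's output. We show that $\hat u$ cannot align well with $\theta$.

**Step (i): Influences.** Define $J_i\in\mathbb R^d$ and $a_i\in\mathbb R$ by

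$$J_{ik}=\frac{1/36-\theta_k^2}{2(1-y_i^2\theta_k^2)}\,(x_{ik}-y_i\theta_k),\qquad a_i=\mathbb E\langle\hat u,J_i\rangle .$$

The fraction lies in $[0,1/54]$, because $|y_i\theta_k|\le1/2$.

The function $h_k(\theta)=\mathbb E[\hat u_k\mid\theta]$ is a polynomial. Integration by parts gives

$$\mathbb E[\theta_kh_k]=\tfrac12\,\mathbb E\big[(1/36-\theta_k^2)\,\partial_kh_k\big].$$

The derivative in $\theta_k$ of the log-likelihood of the records is $\sum_iy_i(x_{ik}-y_i\theta_k)/(1-y_i^2\theta_k^2)$. Summing over $k$, we obtain

$$\mathbb E\langle\hat u,\theta\rangle=\sum_iy_ia_i .\tag{7}$$

For an observation $O$, put

$$b_i(O)=\mathbb E\big|\mathbb E[x_i\mid O,\theta]-y_i\theta\big|^2 .$$

Pinsker's inequality in each coordinate gives $b_i(O)\le2\sum_kI(x_{ik};O\mid\theta)$. The coordinates are independent given $\theta$, and each has variance at most 1. Therefore

$$b_i(O)\le\min\{d,\ 2I(x_i;O\mid\theta)\}.\tag{8}$$

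By convexity, this mutual information is at most the largest KL divergence between the laws of $O$ on two datasets that differ in record $i$.

**Step (ii): The Central Box.** If $O$ is $\mu_i$-GDP, then (8) and Lemma 2(b) give $b_i(O)\le\mu_i^2$.

The quantity $b_i(O)$ equals $\mathbb E|x_i-y_i\theta|^2$ minus the least mean squared error of estimating $x_i$ from $(O,\theta)$. Estimates may be restricted to $[-1,1]^d$, where the loss lies in $[0,4d]$. So a slack $\delta$ changes $b_i$ by at most $4d\delta$.

Thus $b_i(\hat u)\le2\mu_i^2$. Conditioning on $(\hat u,\theta)$ and applying Cauchy–Schwarz gives

$$|a_i|\le\frac{\sqrt2}{54}\,\mu_i .\tag{9}$$

**Step (iii): The Local Ellipsoid.** Let $\Pi$ be the full transcript, including the curator's coins. Put $\bar J_i=\mathbb E[J_i\mid\Pi,\theta]$. Since $\Pi$ determines $\hat u$, we have $a_i=\mathbb E\langle\hat u,\bar J_i\rangle$.

The transcript is $\epsilon_i$-DP in $x_i$. So (8) and Lemma 2(a) give $b_i(\Pi)\le2\lambda_i^2$, and hence $\mathbb E|\bar J_i|^2\le2\lambda_i^2/54^2$.

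The users' coins are independent, so the likelihood of $\Pi$ is a product of factors that each involve at most one record. The records therefore remain independent given $(\Pi,\theta)$. For $i\ne j$, it follows that

$$\mathbb E\langle\bar J_i,\bar J_j\rangle=\mathbb E\langle J_i,J_j\rangle=0 .$$

Bessel's inequality and $|\hat u|\le1$ now give

$$\sum_i\frac{a_i^2}{\lambda_i^2}\le\frac2{54^2}.\tag{10}$$

**Step (iv): Error.** By (9) and (10), the vector $(|a_i|)_i$ has $\sigma$-value at most $\sqrt2/54<1/36$. So (7) and Lemma 7 give $\mathbb E\langle\hat u,\theta\rangle\le\sqrt d/36$. On the other hand, $\mathbb E|\theta|\ge\mathbb E\|\theta\|_1/\sqrt d=\sqrt d/12$.

The variable $\zeta=(|\theta|-\langle\hat u,\theta\rangle)/\sqrt d$ thus lies in $[0,1/3]$ and has mean at least $1/18$. Hence $\Pr[\zeta>1/90]\ge2/15$, and the same holds for some fixed $\theta$.

*Mean estimation.* Use the records $x_i/\sqrt d$. Their means differ by at most $D_{ij}/6$, and the target is $m^\star=\Phi\theta/\sqrt d$. Given an estimate $\hat m$, let $\hat u$ be a unit vector with $\langle\hat u,\hat m\rangle=|\hat m|$. Then

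$$\Phi\zeta=|m^\star|-\langle\hat u,m^\star\rangle\le2|\hat m-m^\star| .$$

So the error exceeds $\Phi/180$ with probability at least $2/15>0.1$.

*Convex learning.* Put $\nu'=\max\{\nu,\Phi/12\}\le1/2$ and

$$f(w,x)=\frac{\nu'}2|w|^2-\frac{\langle w,x\rangle}{2\sqrt d}.$$

This loss is 1-Lipschitz and $\nu$-strongly convex on $\mathbb B$, and each $F_i-F_j$ is $(D_{ij}/12)$-Lipschitz. The minimizer $m^\star/(2\nu')$ of $F_p$ lies in $\mathbb B$, so the excess risk equals $|2\nu'\hat w-m^\star|^2/(8\nu')$.

Apply the previous paragraph to $\hat m=2\nu'\hat w$. With probability greater than 0.1, the excess risk exceeds $\Phi^2/(8\cdot180^2\,\nu')\ge c\min\{\Phi,\Phi^2/\nu\}$. ∎

**Proof of Proposition 1.** For the upper bound, run Theorem 2 with $\mu_i=\epsilon_i^c/(2\sqrt{2\ln(2/\delta)})$ and slack $\delta/8$. By Lemma 2(b), the exact protocol is $(\epsilon_i^c,\delta/2)$-DP. The slack adds at most $(1+e)\delta/8\le\delta/2$. This choice of $\mu_i$ increases (1) by a factor $O(\sqrt{\log(1/\delta)})$.

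For the lower bound, only the estimate $b_i(\hat u)\le2\mu_i^2$ needs a new proof. Fix $\theta$, and put

$$g(\hat u)=\mathbb E[x_i\mid\hat u,\theta]-y_i\theta,\qquad b=\mathbb E|g(\hat u)|^2,\qquad A=\langle g(\hat u),x_i-y_i\theta\rangle .$$

Then $\mathbb EA=b$ and $|A|\le4d$.

Under the product of the marginal laws of $x_i$ and $\hat u$, the variable $A$ has mean zero and second moment at most $b$. Its positive and negative parts therefore have a common mean of at most $\sqrt b/2$.

The joint law and the product law are $(\epsilon_i^c,\delta)$-indistinguishable. Comparing the two parts separately gives

$$b\le\sinh(\epsilon_i^c)\sqrt b+8d\delta\le1.2\,\epsilon_i^c\sqrt b+(\epsilon_i^c)^2/4 .$$

Hence $b\le2(\epsilon_i^c)^2$. Averaging over $\theta$ completes the proof. ∎
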